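# Co-citation embedding of Gaussian kernel graphs with arbitrary edge directions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Directed graph; Asymmetric kernel; Spectral convergence; Conductance; Gaussian isoperimetry

## Abstract

Mousazadeh and Cohen embed a directed graph through the co-citation kernel $KK^T$, which extends to a new point from its outgoing affinities alone. Their analysis requires a smooth, small asymmetry. We assume only that the kernel is nonnegative and that its symmetric part is Gaussian on a closed manifold, and we study the degree-normalized co-citation operator as the bandwidth vanishes. Its eigenvalues converge to those of the weighted Laplace–Beltrami operator if and only if a normalized local drift tends to zero in $L^2$. For all edge directions and in every dimension, each eigenvalue is asymptotically between $0.276$ and $1$ times its undirected limit. An example shows that the lower constant cannot exceed $1-2/\pi\approx0.363$. For the directed conductance we determine the worst-case factor exactly. It equals $0.439\ldots$ and is attained on every such manifold. Under a bandwidth condition, the results also hold for random samples whose edge directions are chosen after the sample is seen.

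## 1. Introduction

Spectral embedding methods represent data by the leading eigenvectors of a Markov matrix built from pairwise affinities [1,2]. For a symmetric local kernel on a manifold, their justification is the convergence of this matrix to a diffusion operator. Eigenvalues and optimal cuts are also known to converge [3–5].

For directed data, Perrault-Joncas and Meilă [6] proposed kernels of the form
$$k_\epsilon(x,y)=\Big(1+\tfrac12\,\mathbf r(x,y)\cdot(y-x)\Big)h_\epsilon(x,y),\tag{1}$$
where $h_\epsilon$ is symmetric with bandwidth $\sqrt\epsilon$ and $\mathbf r(x,y)=\mathbf r(y,x)$ is a fixed smooth field. They recover the geometry from $K+K^T$. Mousazadeh and Cohen [7] use $KK^T$ instead, because its Nyström extension needs only the affinities leaving the new point. They show that $\mathbf r$ cancels from the pointwise limit of the generator. Normalized products of this type also appear in link analysis [8] and in bi-stochastic kernels [9].

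The sum $K+K^T$ removes any antisymmetric part exactly. The cancellation in $KK^T$ is perturbative, since the two directions of a typical edge in (1) differ by a fraction $O(\sqrt\epsilon)$. Yet three of the four experiments in [7] use kernels with one-way edges. This raises two questions. How far does the cancellation extend, and how much geometry survives when it fails?

Existing continuum theories impose structure on the asymmetry. The local kernels of Berry and Sauer [10] have mean displacement $O(\epsilon)$. Debaussart-Joniec et al. [11] allow asymmetry of order one, generated by a smooth Finsler metric, and find pointwise limits for the symmetric and antisymmetric parts separately.

General graph inequalities do not answer the questions either. The comparison of multiplicative and additive symmetrizations going back to Fill [12] needs a holding probability at each vertex. Without one, a directed cycle has $KK^T=I$. Ruotolo and Vadhan [13] relate singular values to a directed conductance, and show that this conductance can vanish for a connected, non-bipartite underlying graph.

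We answer both questions for Gaussian symmetric parts on closed manifolds, in the limit of small bandwidth. The antisymmetric part is restricted only by nonnegativity of the kernel. It may oscillate at any scale, and the in-degrees and out-degrees need not be bounded below. For the degree-normalized co-citation operator we prove:

- a dimension-free lower bound on every eigenvalue (Theorem 4);
- a necessary and sufficient condition for convergence to the undirected spectrum (Theorem 5);
- the exact worst-case loss in directed conductance (Theorem 6).

The constant in Theorem 4 is not shown to be optimal. The best one lies between $0.276$ and $0.364$.

The main idea is to join the sender and receiver coordinates of each vertex into an interval. Whatever the directions, neighbouring intervals pay both for being apart and for overlapping. Gaussian isoperimetry then bounds a gradient by this cost, with an explicit constant. The passage from such a bound to eigenvalues and cuts follows the variational scheme of [3,4].

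Section 2 sets up the model and gives the results. Section 3 constructs the examples, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Problem formulation and main results

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected manifold of dimension $d\ge1$, with a smooth probability density $p=e^{-U}$. Fix $\alpha\in[0,1]$ and put $\rho=p^{1-\alpha}$. Up to sign, the limit operator of [7] is
$$\mathcal LF=-\rho^{-2}\operatorname{div}(\rho^2\nabla F)=-\Delta F+2(1-\alpha)\nabla U\cdot\nabla F .$$
Let $0=\lambda_1<\lambda_2\le\cdots$ be its eigenvalues, with eigenfunctions $\psi_j$ orthonormal in $L^2(\rho^2)$. Write
$$G_\epsilon(x,y)=(4\pi\epsilon)^{-d/2}e^{-\|x-y\|^2/4\epsilon},\qquad \delta=\sqrt{2\epsilon}.$$
Integrals over $\mathcal M$ are with respect to volume, and $\epsilon\to0$ along a sequence. Constants $C,c>0$ do not depend on $\epsilon$. The letter $Z$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

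Consider measurable kernels $w_\epsilon\ge0$ with symmetric parts $h_\epsilon(x,y)=\frac12(w_\epsilon(x,y)+w_\epsilon(y,x))$. We call them *admissible* if $h_\epsilon$ is positive semi-definite and, for some $\eta_\epsilon\to0$,
$$\Big|\log\frac{h_\epsilon(x,y)}{\rho(x)\rho(y)G_\epsilon(x,y)}\Big|\le\eta_\epsilon\Big(1+\frac{\|x-y\|^2}{\epsilon}\Big).\tag{2}$$
Both conditions concern only the symmetric part. A *choice of directions* is any $w_\epsilon\ge0$ with the given symmetric part. We often omit the subscript $\epsilon$.

### 2.1. Co-citation diffusion operator

Define the degrees $d^+(x)=\int w(x,y)\,dy$ and $d^-(y)=\int w(x,y)\,dx$. They are positive almost everywhere, because $\iint_{S\times S}w=\iint_{S\times S}h>0$ for every set $S$ of positive volume. Set
$$s(x,y)=\int\frac{w(x,t)w(y,t)}{d^-(t)}\,dt,\qquad Tf(x)=\frac{\int s(x,y)f(y)\,dy}{d^+(x)},\qquad L_\epsilon=\frac{I-T}{2\epsilon}.$$
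The operator $L_\epsilon$ is bounded and self-adjoint on $L^2(d^+)$. Let $\lambda_{1,\epsilon}\le\lambda_{2,\epsilon}\le\cdots$ be its min–max values. For $q\in\{1,2\}$ define
$$\mathcal E_q(f,g)=\delta^{-q}\iint w(x,y)\,|f(x)-g(y)|^q\,dx\,dy .$$
Expanding the square gives
$$\langle f,L_\epsilon f\rangle_{L^2(d^+)}=\min_g\mathcal E_2(f,g),\tag{3}$$
with minimizer $g(y)=\int w(x,y)f(x)\,dx/d^-(y)$. This framework covers two situations.

*Continuous kernels.* If $k\ge0$ has symmetric part $G_\epsilon$, then $w(x,y)=\rho(x)k(x,y)\rho(y)$ is admissible. Suppose also that
$$\int k(x,t)\,dt\to1\quad\text{uniformly in }x,\tag{4}$$
as in model (1). Then $d^-\to\rho^2$ uniformly, and the density estimate in [7, Eq. (8)] tends uniformly to $p$. Both $T$ and the operator $T^{ss}_{\epsilon,\alpha}$ of [7] are therefore random walks with symmetric weights
$$(1+o(1))\,\rho(x)\rho(y)\int k(x,t)k(y,t)\,dt .$$
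The min–max values of their generators agree up to a factor $1+o(1)$. Thus, under (4), our spectral results apply to the operator of [7] itself. Without (4), they concern the normalization above.

*Finite graphs.* Let $x_1,\dots,x_n$ be independent samples from $p$. Let $K\ge0$ be any matrix with $K_{ij}+K_{ji}=2G_\epsilon(x_i,x_j)$, and put
$$\tilde p_i=\frac1{2n}\sum_j(K_{ij}+K_{ji}),\qquad W_{ij}=\frac{K_{ij}}{(\tilde p_i\tilde p_j)^\alpha}.$$
Almost surely there are maps $x\mapsto\hat x$ from $\mathcal M$ onto the sample, with fibres of $p$-mass $1/n$, such that $\sup\|\hat x-x\|=O(r_n)$. Here
$$r_n=\Big(\frac{\log n}{n}\Big)^{1/2}\ (d=1),\qquad r_n=\frac{(\log n)^{3/4}}{n^{1/2}}\ (d=2),\qquad r_n=\Big(\frac{\log n}{n}\Big)^{1/d}\ (d\ge3).$$
For $d\ge2$ this is [5, Theorem 2]. For $d=1$ it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

Assume $r_n=o(\sqrt\epsilon)$, and set $w(x,y)=W_{ij}p(x)p(y)$ when $\hat x=x_i$ and $\hat y=x_j$. Since $\tilde p_i=\int G_\epsilon(x_i,\hat y)p(y)\,dy=p(x_i)+o(1)$ uniformly, this kernel is admissible. On functions constant on fibres, $T$ is the matrix
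$$D_+^{-1}WD_-^{-1}W^T,\tag{5}$$
where $D_\pm$ contain the row and column sums of $W$. It vanishes on their orthogonal complement. Hence our results hold almost surely for these graphs, simultaneously for all choices of $K$.

We shall use four standard estimates.

**(S1)** In normal coordinates $y=\exp_x(\delta z)$, the density of $h(x,y)\,dy$ tends to $\rho(x)^2$ times the standard Gaussian density. The convergence is uniform in $x$, with a common Gaussian bound, and the mass outside the chart is exponentially small. This follows from (2), which also gives $|h-\rho(x)\rho(y)G_\epsilon|\le o(1)G_{2\epsilon}$.

**(S2)** The degrees are uniformly bounded, $d^++d^-\to2\rho^2$ uniformly, and $\int u\,d^\pm\to\int u\rho^2$ for every $u\in L^1$. Indeed, $\int u(d^+-d^-)=\iint w\,(u(x)-u(y))\to0$ for continuous $u$, and such functions are dense in $L^1$.

**(S3)** With either $h$ or $G_{2\epsilon}$ as weight, Taylor's formula in charts gives
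$$\iint h\,|u(x)-u(y)|^q\le C\delta^q\|u\|_{W^{1,q}}^q,$$
$$\iint h\,|u(y)-u(x)-\nabla u(x)\cdot(y-x)|^2\le C\delta^4\|u\|_{H^2}^2 .$$

**(S4)** Write $\partial u(x,y)=(u(x)-u(y))/\delta$. If $\psi$ is smooth and $u_\epsilon\rightharpoonup F$ in $H^1$, then
$$\iint w\,\partial u_\epsilon\,\partial\psi=\iint h\,\partial u_\epsilon\,\partial\psi\longrightarrow\int\nabla F\cdot\nabla\psi\,\rho^2 .$$
To see this, replace $h$ by $\rho(x)\rho(y)G_\epsilon$ using (S1) and (S3). For smooth $u$ one has $\int G_\epsilon(\cdot,y)u(y)\,dy=u+\epsilon(\Delta u+\omega u)+o(\epsilon)$ uniformly, where $\omega$ depends only on $\mathcal M$ [2, Lemma 8]. The integral is therefore $\int u_\epsilon\,\mathcal L\psi\,\rho^2+o(1)$.

### 2.2. A lower bound on the energy

For bounded measurable $f,g$, let $I_x=[a(x),b(x)]$, where $a=\min(f,g)$ and $b=\max(f,g)$. Put
$$A(x,y)=\max(a(x),a(y)),\qquad B(x,y)=\min(b(x),b(y)).$$
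Then $(A-B)_+$ is the gap between $I_x$ and $I_y$, and $(B-A)_+$ is the length of their overlap. Define
$$\ell_q(t)=t_+^q+\tfrac12(-t)_+^q,\qquad c_q=\min_t\mathbb E\,\ell_q(|Z|-t).$$
For $q=1$ the minimizer satisfies $\mathbb P(|Z|>t)=1/3$. Therefore
$$c_1=3\varphi(z_*)-\varphi(0),\qquad z_*=\Phi^{-1}(5/6).$$
For $q=2$,
$$c_2=\min_{t\ge0}\Big\{(1+t^2)\big(\tfrac12+\Phi(-t)\big)-t\big(2\varphi(0)+\varphi(t)\big)\Big\}\approx0.277 .$$

The first lemma eliminates the directions.

**Lemma 1.** *If $w\ge0$ is bounded and its symmetric part $h$ is positive semi-definite, then*
$$\iint h\,\ell_q(A-B)\le\delta^q\,\mathcal E_q(f,g).\tag{6}$$
*Moreover, for all $x,y$,*
$$\max\{|f(x)-A|,\ |g(y)-A|\}\le|f(x)-g(y)|+|A-B|.\tag{7}$$

**Proof.** Let $u(x,y)=\min\{|f(x)-g(y)|,|f(y)-g(x)|\}$. This function is symmetric, so $\delta^q\mathcal E_q\ge\iint wu^q=\iint hu^q$. Since $f(x),g(x)\in I_x$, we have $u\ge A-B$.

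Put $\sigma(x)=1$ if $f(x)\le g(x)$, and $\sigma(x)=-1$ otherwise. If $\sigma(x)=\sigma(y)$, each difference in the definition of $u$ is between a left endpoint and a right endpoint. Then also $u\ge B-A$. Hence
$$u^q\ge\ell_q(A-B)+\tfrac12\sigma(x)\sigma(y)(B-A)_+^q .$$
Now $(B-A)_+^q=\int_{\mathbb R^q}\chi_t(x)\chi_t(y)\,dt$, where $\chi_t(x)=\prod_i1\{t_i\in I_x\}$. The last term thus has nonnegative integral against $h$, which proves (6).

Both $f(x)$ and $g(y)$ lie within $e=|f(x)-g(y)|$ of each of the two intervals. They therefore lie in $[A-e,B+e]$, which proves (7). □

The second lemma converts the cost of the intervals into a gradient.

**Lemma 2.** *Let $\Omega\subset\mathbb R^d$ be a ball and let $a\le b$ be bounded measurable functions on it. For $m\in\mathbb R^d$, let $\mu_m$ be the law $N(m,\epsilon I)$ conditioned on $\Omega$. Evaluate $A$ and $B$ at independent $X,Y\sim\mu_m$, and put $e(m)=\mathbb E\,\ell_q(A-B)$. There is a $C^1$ function $\theta$ on $\mathbb R^d$ such that*
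$$c_q\,\delta^q\,|\nabla\theta(m)|^q\le e(m),\tag{8}$$
$$\mathbb E|A-\theta(m)|^q+\mathbb E|B-\theta(m)|^q\le Ce(m),\tag{9}$$
*where $C$ is an absolute constant.*

**Proof.** See Appendix A.

We write $f_\epsilon\rightsquigarrow F$ if $F\in L^q$ and $\int|f_\epsilon-F|^qd^+\to0$. Such limits are unique by (S2). For $q=1$, the expression $|\nabla F|$ denotes the total variation measure.

**Lemma 3.** *Let $w_\epsilon$ be admissible. Let each $f_\epsilon,g_\epsilon$ be a bounded measurable function, and suppose that $\int|f_\epsilon|^qd^++\mathcal E_q(f_\epsilon,g_\epsilon)\le C$.*

*(a) There are functions $\Theta_\epsilon$, bounded in $W^{1,q}(\mathcal M)$, with*
$$\int|f_\epsilon-\Theta_\epsilon|^qd^++\int|g_\epsilon-\Theta_\epsilon|^qd^-\le C\delta^q.\tag{10}$$
*Along a subsequence $f_\epsilon\rightsquigarrow F$, where $F\in H^1$ if $q=2$ and $F\in BV$ if $q=1$.*

*(b) If $f_\epsilon\rightsquigarrow F$, then $\Theta_\epsilon\to F$ in $L^q$, and*
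$$\liminf\mathcal E_q(f_\epsilon,g_\epsilon)\ge c_q\int|\nabla F|^q\rho^2.\tag{11}$$

**Proof.** See Appendix B.

### 2.3. Spectrum and continuous limit

**Theorem 4.** *For all admissible kernels and every fixed $j$,*
$$c_2\lambda_j\le\liminf\lambda_{j,\epsilon}\le\limsup\lambda_{j,\epsilon}\le\lambda_j .$$
*For all admissible symmetric parts, some choice of directions gives $\lambda_{2,\epsilon}\to(1-2/\pi)\lambda_2$.*

**Proof.** For the upper bound, take $f=g$ in the span of $\psi_1,\dots,\psi_j$ and use (3), (S2) and (S4).

For the lower bound, pass to a subsequence on which $\lambda_{j,\epsilon}$ tends to its lower limit $\lambda$. Bounded functions are dense in $L^2(d^+)$. We can therefore choose bounded orthonormal functions $f^1_\epsilon,\dots,f^j_\epsilon$ on whose span the Rayleigh quotient is at most $\lambda+o(1)$. The corresponding minimizers in (3) are bounded too.

By Lemma 3(a), we may assume that $f^i_\epsilon\rightsquigarrow F^i\in H^1$. By (S2), the $F^i$ are orthonormal in $L^2(\rho^2)$. Applying (11) to each fixed linear combination gives $c_2\int|\nabla F|^2\rho^2\le\lambda$ for every unit vector $F$ in their span. The min–max principle gives $c_2\lambda_j\le\lambda$.

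The last assertion is proved in Section 3.1. □

Since $\lambda_j\to\infty$, each $\lambda_{j,\epsilon}$ lies below the essential spectrum for small $\epsilon$, and so is an eigenvalue.

To decide when nothing is lost, define the *normalized drift*
$$\mathbf v_\epsilon(x)=\frac1{\delta\rho(x)^2}\int w(x,y)(y-x)\,dy\in\mathbb R^D .$$
Since $0\le w\le2h$ and $2\,\mathbb EZ_+=\sqrt{2/\pi}$, estimate (S1) gives $\|\mathbf v_\epsilon\|\le\sqrt{2/\pi}+o(1)$ uniformly. It also shows that the normal component of $\mathbf v_\epsilon$ tends uniformly to zero.

**Theorem 5.** *Let $w_\epsilon$ be admissible.*

*(a) One has $\lambda_{j,\epsilon}\to\lambda_j$ for every $j$ if and only if $\mathbf v_\epsilon\to0$ in $L^2$.*

*(b) Suppose that $\mathbf v_\epsilon\to\mathbf v$ and $(d^+-d^-)\mathbf v\to0$ in $L^2$. Then $\lambda_{j,\epsilon}$ converges to the $j$th eigenvalue, on $L^2(\rho^2)$, of the form*
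$$Q(F)=\int\big(|\nabla F|^2-(\mathbf v\cdot\nabla F)^2\big)\rho^2,\qquad F\in H^1 .$$
*In particular, this limit is at least $(1-2/\pi)\lambda_j$.*

**Proof.** See Appendix C.

Part (b) says that co-citation sees the covariance $I-\mathbf v\mathbf v^T$ of a step, whereas $K+K^T$ sees its second moment. A similar rank-one correction is used in [11] to fit a Randers metric. Part (a) requires no balance between the two degrees.

### 2.4. Clustering and function extension

Write $w(S,S')=\iint_{S\times S'}w$. The directed conductance is
$$\mathcal C_\epsilon=\inf_{S,S'}\frac{w(S,S'^c)+w(S^c,S')}{\int_Sd^++\int_{S'}d^-},$$
where the denominator is required to lie in $(0,w(\mathcal M,\mathcal M)]$. This is the quantity of [13], with the two degrees distinguished. It measures how nearly a group of senders and a group of receivers can be separated from the rest of the graph. For a finite graph, $S$ and $S'$ range over unions of fibres.

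Let $|S|$ and $\operatorname{Per}(S)$ denote volume and perimeter with weight $\rho^2$. The Cheeger constant of the manifold is
$$\mathcal C=\inf_{0<|S|\le|\mathcal M|/2}\frac{\operatorname{Per}(S)}{|S|}.$$

**Theorem 6.** *Let*
$$\kappa=\sqrt{\pi/2}\;c_1=\tfrac12\big(3e^{-z_*^2/2}-1\big)=0.439\ldots$$
*For all admissible kernels,*
$$\kappa\,\mathcal C\le\liminf\sqrt{\pi/\epsilon}\;\mathcal C_\epsilon\le\limsup\sqrt{\pi/\epsilon}\;\mathcal C_\epsilon\le\mathcal C .$$
*For all admissible symmetric parts, some choice of directions gives the limit $\kappa\,\mathcal C$.*

**Proof.** Section 3.3 proves the upper bound, using ordinary cuts $S=S'$, and constructs the extremal directions.

For the lower bound, work along a subsequence attaining the lower limit. Take sets $S,S'$ that are optimal up to $o(\delta)$, and let $V$ be their denominator. Put $f=1_S/V$ and $g=1_{S'}/V$. Then
$$\mathcal E_1(f,g)=\mathcal C_\epsilon/\delta+o(1),\qquad\int fd^++\int gd^-=1 .$$
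By Lemma 3, along a further subsequence there is $F\in BV$ with
$$\int|f-F|d^++\int|g-F|d^-\to0 .$$
By (S2), $\int|F|\rho^2=1/2$.

Fix $t>0$ and let $E_t=\{|F|>t\}$. Since $f$ vanishes off $S$, we have $\int_{E_t\setminus S}d^+\to0$. Likewise $\int_{E_t\setminus S'}d^-\to0$. Hence $2|E_t|\le\liminf V\le|\mathcal M|$. The coarea formula now gives
$$\int|\nabla F|\rho^2\ge\int_0^\infty\operatorname{Per}(E_t)\,dt\ge\mathcal C/2 .$$
By (11), $\liminf\mathcal C_\epsilon/\delta\ge c_1\mathcal C/2$, which is the claim. □

Theorem 4 also controls the basis used for function extension. The Nyström extension for (5) needs only outgoing affinities, because the density factor of the new point cancels when its row is normalized. Let $\Pi_j$ project onto the first $j$ eigenfunctions of $L_\epsilon$. For smooth $F$ and any admissible kernels,
$$\limsup\|F-\Pi_jF\|^2_{L^2(d^+)}\le\limsup\frac{\mathcal E_2(F,F)}{\lambda_{j+1,\epsilon}}\le\frac{\int|\nabla F|^2\rho^2}{c_2\lambda_{j+1}} .$$
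By the min–max principle, no $j$-dimensional subspace of $L^2(\rho^2)$ achieves a constant below $1/\lambda_{j+1}$. So, on the training data, the bound on the truncation error is within a factor $c_2^{-1/2}<1.91$ of the best worst-case bound.

## 3. Examples

Fix admissible symmetric parts $h_\epsilon$. Fix also measurable maps $x\mapsto\hat x$ from $\mathcal M$ to finite subsets of $\mathcal M$, with $\sup\|\hat x-x\|=o(\delta)$. For finite graphs we use the maps of Section 2.1, so that the constructions in Sections 3.1 and 3.3 are graphs on the sample.

### 3.1. Directions given by a ranking

Let
$$w(x,y)=h(x,y)\big[1+\operatorname{sgn}(\psi_2(\hat y)-\psi_2(\hat x))\big].$$
Wherever $\nabla\psi_2\neq0$, estimate (S1) gives
$$d^\pm\to\rho^2,\qquad\mathbf v_\epsilon\to\sqrt{2/\pi}\;\nabla\psi_2/|\nabla\psi_2| .$$
These points have full measure. Indeed, the Hessian of $\psi_2$ vanishes almost everywhere on the critical set, and then so does $\psi_2$ by the eigenvalue equation. The zero set of an eigenfunction is null by unique continuation.

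By bounded convergence, Theorem 5(b) applies. We have $Q(F)\ge(1-2/\pi)\int|\nabla F|^2\rho^2$, with equality on the span of $1$ and $\psi_2$. Thus $\lambda_{2,\epsilon}\to(1-2/\pi)\lambda_2$. This completes Theorem 4 and shows that the constant in Theorem 5(b) is sharp.

The second experiment of [7] keeps the Gaussian edges that increase the first coordinate. Its analogue on the flat torus $S^1\times S^1\subset\mathbb R^4$ is $k=G_\epsilon[1+\operatorname{sgn}\sin(y_1-x_1)]$, in angular coordinates. This kernel satisfies (4). For $\alpha=1$, Theorem 5(b) shows that the limiting spectrum is that of
$$-(1-2/\pi)\,\partial_1^2-\partial_2^2 .$$

### 3.2. The range of validity of model (1)

Take a nonnegative kernel (1) with symmetric part $G_\epsilon$, and allow $\mathbf r$ to be measurable and to depend on $\epsilon$. If $\sup\|\mathbf r\|=o(\epsilon^{-1/2})$, then (4) holds and $\mathbf v_\epsilon\to0$ uniformly. By Theorem 5(a), the eigenvalues of the generator in [7] converge to the $\lambda_j$.

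This growth condition is sharp on every $\mathcal M$. Choose a unit vector $\mathbf u$ that is not everywhere normal to $\mathcal M$, and any $c>0$. The kernel
$$k(x,y)=G_\epsilon(x,y)\big[1+\tanh\big(c\,\mathbf u\cdot(y-x)/\delta\big)\big]$$
has the form (1), with smooth $\mathbf r$ and $\|\mathbf r\|\le2c/\delta$. It also satisfies (4). Its drift tends to $\mathbb E[Z_x\tanh(c\,\mathbf u\cdot Z_x)]$, where $Z_x$ is standard normal on $T_x\mathcal M$. This limit is nonzero on an open set, so by Theorem 5(a) the eigenvalues do not all converge to the $\lambda_j$.

### 3.3. The extremal directions for conductance

Let $S_0$ be a set with smooth boundary and $0<|S_0|\le|\mathcal M|/2$. Let $r$ be the signed distance to its boundary, positive inside. For $t\ge0$ put
$$C_+=\{x:r(\hat x)\ge t\delta/2\},\qquad C_-=\{x:r(\hat x)<-t\delta/2\},$$
and let $N$ be the layer between these sets. Assign each fibre in $N$ to $N_1$ or $N_2$ by an independent fair coin. Direct the edges along the cycle
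$$C_-\to N_1\to C_+\to N_2\to C_-,$$
with weight $2h$ forwards and $0$ backwards. On all other pairs let $w=h$. Thus the layer consists of two interlaced one-way lanes.

Take $S=C_+\cup N_1$ and $S'=C_+\cup N_2$. An edge $x\to y$ is counted in the conductance exactly when $1_S(x)\ne1_{S'}(y)$. No edge of the cycle is counted, nor is any edge between $N_1$ and $N_2$. The numerator is therefore
$$2h(C_+,C_-)+h(N_1,N_1)+h(N_2,N_2).$$
Its expectation is $2h(C_+,C_-)+\frac12h(N,N)+o(\delta)$. The error comes from pairs in one fibre: we have $h\le C\delta^{-d}$, each fibre has volume $o(\delta^d)$, and $N$ has volume $O(\delta)$.

By (S1), in tubular coordinates around $\partial S_0$,
$$2h(C_+,C_-)=\delta\operatorname{Per}(S_0)\,\mathbb E(|Z|-t)_++o(\delta),$$
$$h(N,N)=\delta\operatorname{Per}(S_0)\,\mathbb E(t-|Z|)_++o(\delta).$$
The denominator tends to $2|S_0|$. If it exceeds $w(\mathcal M,\mathcal M)$, we replace both sets by their complements, which preserves the numerator. Hence some outcome of the coins gives
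$$\frac{\mathcal C_\epsilon}{\delta}\le\frac{\operatorname{Per}(S_0)}{2|S_0|}\,\mathbb E\,\ell_1(|Z|-t)+o(1).\tag{12}$$

Smooth sets approximate the infimum $\mathcal C$. For $t=0$ the layer is empty and $S=S'$, so (12) holds for every choice of directions. Since $\mathbb E|Z|=\sqrt{2/\pi}$, this is the upper bound in Theorem 6. For $t=z_*$, a diagonal choice of $S_0$ gives $\limsup\mathcal C_\epsilon/\delta\le c_1\mathcal C/2$, which matches the lower bound.

## 4. Conclusion

For nonnegative kernels with Gaussian symmetric part on a closed manifold, the normalized co-citation spectrum converges to the undirected one exactly when the normalized drift tends to zero in $L^2$. Outside this regime, the directions can reduce eigenvalues and conductance only by universal factors. For conductance the worst factor is exactly $\kappa$. For eigenvalues it is $1-2/\pi$ under the hypotheses of Theorem 5(b), and lies in $[c_2,\,1-2/\pi]$ in general. We have not determined whether rapidly oscillating directions can go below $1-2/\pi$.

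## Appendix A. Proof of Lemma 2

*Step 1: an isoperimetric estimate.* If $S\subset\Omega$ and $\Omega\setminus S$ both have positive measure, then
$$|\nabla_m\Phi^{-1}(\mu_m(S))|\le\epsilon^{-1/2}.\tag{13}$$
Estimates of this type go back to Bakry and Ledoux [14]. We include the argument for the conditioned measure.

Differentiation gives $\nabla_m\mu_m(S)=\operatorname{Cov}(1_S(X),X)/\epsilon$. For a unit vector $\mathbf u$, the density of $\mathbf u\cdot X/\sqrt\epsilon$ is $\varphi$ times a log-concave function, since marginals preserve log-concavity [15]. By Caffarelli's contraction theorem [16], such a variable can be written as $\Gamma(Z)$ with $\Gamma$ nondecreasing and 1-Lipschitz.

Among events of probability $\mu_m(S)=1-\Phi(z)$, the covariance with $\Gamma(Z)$ is largest for $\{Z>z\}$. As $Z-\Gamma(Z)$ is nondecreasing in $Z$,
$$\operatorname{Cov}(1_{Z>z},\Gamma(Z))\le\operatorname{Cov}(1_{Z>z},Z)=\varphi(z).$$
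This proves (13).

*Step 2: rearranging the intervals.* Let $\zeta_a(t)=\Phi^{-1}(\mu_m(a\le t))$. Let $a^*$ be the nondecreasing function defined by
$$a^*(z)>t\iff z>\zeta_a(t).$$
Define $\zeta_b$ and $b^*$ likewise. Then $a^*\le b^*$, and $a^*(Z)$, $b^*(Z)$ have the laws of $a(X)$, $b(X)$.

Let $Z^+$ and $Z^-$ be the larger and smaller of two independent standard normal variables $Z_1,Z_2$. Put $V=a^*(Z^+)-b^*(Z^-)$. We claim that
$$\mathbb E\,\ell_q(V)\le e(m).\tag{14}$$
For $s\le t$, the events $\{b\le s\}$ and $\{a>t\}$ are disjoint. Hence
$$\mathbb P(B\le s,\ A>t)=2\mu_m(b\le s)\,\mu_m(a>t).$$
Also,
$$\mathbb P(A\le s,\ B>t)=\mu_m(a\le s,\ b>t)^2\ge\big(\mu_m(a\le s)-\mu_m(b\le t)\big)_+^2 .$$
For the intervals $[a^*(Z_i),b^*(Z_i)]$, the first probability is unchanged and the second equals its lower bound. Take $s=\min t_i$ and $t=\max t_i$, and integrate over $(t_i)\in\mathbb R^q$. The two probabilities integrate to $\mathbb E(A-B)_+^q$ and $\mathbb E(B-A)_+^q$, which proves (14).

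*Step 3: a weight function.* Let $R=Z^+-Z^-$, which has the law of $\sqrt2|Z|$. Let $t_q$ minimize $\mathbb E\,\ell_q(R-t)$, whose minimum is $2^{q/2}c_q$. Put $H=\ell_q'(R-t_q)$. This is a nondecreasing function of $R$, bounded below, and
$$\mathbb EH=0,\qquad\mathbb E[HR]=q\,2^{q/2}c_q>0 .$$
Define the continuous function
$$\beta(z)=\frac{\mathbb E[H1\{Z^+>z\}]}{\mathbb E[HR]}=\frac{\mathbb E[H1\{Z^-<-z\}]}{\mathbb E[HR]} .$$
It satisfies
$$\int\beta=\tfrac12,\qquad0\le\beta\le C\varphi\Phi .\tag{15}$$

To check this, write $Z^+=\frac12(Z_1+Z_2)+\frac12R$, a sum of independent terms. Since $\mathbb EH=0$, we get $\int\beta=\mathbb E[HZ^+]/\mathbb E[HR]=1/2$. The probability $\mathbb P(Z^+>z\mid R)$ increases with $R$, so its covariance with $H$ is nonnegative. Thus $\beta\ge0$.

For $z\ge0$, the bound $|H|\le C(1+|Z_1|+|Z_2|)$ gives $\beta(z)\le C\varphi(z)$. For $z<0$,
$$\mathbb E[H1\{Z^+>z\}]=-\mathbb E[H1\{Z^+\le z\}]\le C\Phi(z)^2\le C\varphi(z)\Phi(z).$$
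This proves (15).

*Step 4: the gradient bound.* Set
$$\theta(m)=\int a^*(z)\beta(z)\,dz+\int b^*(z)\beta(-z)\,dz .$$
If $|a|,|b|\le M$, then
$$\theta(m)=-M+\int_{-M}^M\Big[\int_{\zeta_a(t)}^\infty\beta(z)\,dz+\int_{\zeta_b(t)}^\infty\beta(-z)\,dz\Big]dt .$$
For each $t$, the quantity $\zeta_a(t)$ is either infinite and independent of $m$, or smooth in $m$ and subject to (13). The same holds for $\zeta_b(t)$. So $\theta$ is $C^1$, and, with $\beta(\pm\infty)=0$,
$$\sqrt\epsilon\,|\nabla\theta|\le\xi:=\int_{-M}^M\big[\beta(\zeta_a(t))+\beta(-\zeta_b(t))\big]dt=\frac{\mathbb E[HV]}{\mathbb E[HR]} .$$
The last equality follows by writing $a^*(Z^+)$ and $b^*(Z^-)$ as integrals of indicators and using $\mathbb EH=0$.

If $\xi=0$, then (8) is trivial. If $\xi>0$, convexity and homogeneity of $\ell_q$ give
$$\ell_q(V)\ge\xi^q\ell_q(R-t_q)+\xi^{q-1}H\big(V-\xi(R-t_q)\big).$$
The last term has mean zero. By (14), $e(m)\ge2^{q/2}c_q\xi^q$, and (8) follows.

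*Step 5: closeness.* Let $(X',Y')$ be an independent copy of $(X,Y)$, with endpoints $A',B'$. The difference $A-B'$ is one of four differences of the form $a(X)-b(X')$. The positive part of each has $q$th moment at most $e(m)$. Also $\mathbb E|A'-B'|^q\le2e(m)$.

It follows that $\mathbb E|A-A'|^q=2\,\mathbb E(A-A')_+^q\le Ce(m)$. By Jensen's inequality,
$$\mathbb E|A-\mathbb EA|^q+\mathbb E|B-\mathbb EA|^q\le Ce(m).$$
The variables $A$ and $B$ have the laws of $a^*(Z^+)$ and $b^*(Z^-)$, and both $Z^+$ and $-Z^-$ have density $2\varphi\Phi$. By (15),
$$|\theta-\mathbb EA|\le C\big(\mathbb E|A-\mathbb EA|+\mathbb E|B-\mathbb EA|\big).$$
This proves (9). □

## Appendix B. Proof of Lemma 3

By (6), $\iint h|A-B|^q\le C\delta^q$. Since $A$ is symmetric, (7) gives $\iint h|A|^q=\iint w|A|^q\le C$.

*Local construction.* Fix a small $\gamma>0$ and put $\epsilon'=(1-\gamma)\epsilon$. Let $\Omega$ be a geodesic ball with centre $x_0$, identified with a Euclidean ball by normal coordinates. Take its radius small in terms of $\gamma$, and then take $\epsilon$ small. By (2), on $\Omega^2$ the measure $h\,dx\,dy$ is at least
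$$(1-C_d\gamma)\,\rho(x_0)^2\,(4\pi\epsilon')^{-d/2}e^{-|x-y|^2/4\epsilon'}$$
times Lebesgue measure. Here $C_d$ depends only on $d$, while other constants may depend on $\Omega$.

Let $\mathsf n$ be the density of $N(0,\epsilon'I)$. The Gaussian factor above equals $\int\mathsf n(x-m)\mathsf n(y-m)\,dm$. Put $\nu(m)=\int_\Omega\mathsf n(x-m)\,dx$. Then $\nu\ge1/3$ on $\Omega$ for small $\epsilon$, and $\nu\to1$ locally uniformly in $\Omega$. For every $\Psi\ge0$,
$$\iint_{\Omega^2}h\Psi\ge(1-C_d\gamma)\rho(x_0)^2\int_\Omega\nu(m)^2\,\mathbb E_{\mu_m\otimes\mu_m}\Psi\;dm,\tag{16}$$
where $\mu_m$ is defined with $\epsilon'$.

Let $\theta_\epsilon$ be given by Lemma 2 with $\epsilon'$. From (8) and (16),
$$\delta^{-q}\iint_{\Omega^2}h\,\ell_q(A-B)\ge(1-C_d\gamma)\,c_q\,\rho(x_0)^2\int_\Omega\nu^2|\nabla\theta_\epsilon|^q.\tag{17}$$
By (9), $|\theta_\epsilon(m)|^q\le C(e(m)+\mathbb E|A|^q)$. Together with (16) and (17), this bounds $\theta_\epsilon$ in $W^{1,q}(\Omega)$.

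We have $\operatorname{dist}(\theta_\epsilon(m),I_X)\le|A-\theta_\epsilon(m)|+|B-\theta_\epsilon(m)|$. Hence (9) and (16) give
$$\iint_{\Omega^2}\mathsf n(x-m)\operatorname{dist}(\theta_\epsilon(m),I_x)^q\,dx\,dm\le C\delta^q .$$
As $\Omega$ is convex, integration along segments gives $\iint_{\Omega^2}\mathsf n(x-m)|\theta_\epsilon(x)-\theta_\epsilon(m)|^q\le C\delta^q$. Combining these bounds with $\nu\ge1/3$, we obtain
$$\int_\Omega\operatorname{dist}(\theta_\epsilon(x),I_x)^q\,dx\le C\delta^q.\tag{18}$$

*Proof of (a).* Cover $\mathcal M$ by finitely many such balls. Combine their functions $\theta_\epsilon$ into $\Theta_\epsilon$ with a fixed smooth partition of unity. Then $\Theta_\epsilon$ is bounded in $W^{1,q}$. Distance to an interval is convex, so by (18) the function $u(x)=\operatorname{dist}(\Theta_\epsilon(x),I_x)$ satisfies $\|u\|_q\le C\delta$.

From $a\le\Theta_\epsilon+u$ and $b\ge\Theta_\epsilon-u$ we get
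$$|A(x,y)-\Theta_\epsilon(x)|\le|A-B|+u(x)+u(y)+|\Theta_\epsilon(x)-\Theta_\epsilon(y)| .$$
By (S3),
$$\iint h\,|A-\Theta_\epsilon(x)|^q\le C\delta^q.\tag{19}$$
By symmetry, the same holds with $\Theta_\epsilon(y)$. Since $w\le2h$, (7) now gives (10). The compact embedding of $W^{1,q}$ in $L^q$ gives the convergent subsequence.

*Proof of (b).* By (10) and uniqueness of limits, every $L^q$ limit point of $\Theta_\epsilon$ equals $F$. Thus $\Theta_\epsilon\to F$.

Now take any small $\gamma$ and any ball $\Omega$ as above. The argument for (19) applies on $\Omega^2$ to $\theta_\epsilon$. Comparing the two estimates gives
$$\iint_{\Omega^2}h\,|\theta_\epsilon(x)-\Theta_\epsilon(x)|^q\le C\delta^q .$$
Since $\int_\Omega h(x,y)\,dy\ge c$ on $\Omega$, it follows that $\theta_\epsilon\to F$ in $L^q(\Omega)$. Lower semicontinuity in (17) yields
$$\liminf\delta^{-q}\iint_{\Omega^2}h\,\ell_q(A-B)\ge(1-C_d\gamma)\,c_q\int_\Omega|\nabla F|^q\rho^2 .$$
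By the Vitali–Besicovitch covering theorem [17, §2.8], finitely many disjoint balls of this kind carry all but $\gamma$ of the finite measure $|\nabla F|^q\rho^2$. Sum over these balls, use $\ell_q\ge0$ and (6), and let $\gamma\to0$. □

## Appendix C. Proof of Theorem 5

For smooth $\psi$ put $\tau_\epsilon=\mathbf v_\epsilon\cdot\nabla\psi$. Taylor's formula, (S1) and the identity $w(x,y)=2h(x,y)-w(y,x)$ give, uniformly,
$$\int w\,\partial\psi\,dy=-(\rho^2\tau_\epsilon)(x)+o(1),\qquad\int w\,\partial\psi\,dx=-(\rho^2\tau_\epsilon)(y)+o(1).\tag{20}$$

*Test functions.* Take $f=\psi+\delta\tau_\epsilon/2$ and $g=\psi-\delta\tau_\epsilon/2$. Then
$$\frac{f(x)-g(y)}\delta=\partial\psi+\frac{\tau_\epsilon(x)+\tau_\epsilon(y)}2 .$$
Square this and integrate against $w$. By (20), the cross term is $-2\int\tau_\epsilon^2\rho^2+o(1)$. By convexity and (S2), the last square contributes at most $\int\tau_\epsilon^2\rho^2+o(1)$. Thus
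$$\mathcal E_2(f,g)\le\int\big(|\nabla\psi|^2-(\mathbf v_\epsilon\cdot\nabla\psi)^2\big)\rho^2+o(1).\tag{21}$$
The map $\psi\mapsto f$ is linear and, by (S2), preserves inner products in the limit. The errors are uniform on the unit ball of any finite-dimensional space of smooth functions. Since smooth functions are dense in $H^1$, this proves the upper bound in (b).

*Necessity in (a).* The eigenfunction expansions of the ambient coordinates converge in $C^1$. Hence, for some $j_0$, the gradients of $\psi_1,\dots,\psi_{j_0}$ span every tangent space. The sum of the first $j_0$ min–max values is at most the trace of $L_\epsilon$ compressed to any $j_0$-dimensional subspace. Using (21), and recalling that the normal component of $\mathbf v_\epsilon$ vanishes in the limit, we get
$$\sum_{j\le j_0}\lambda_{j,\epsilon}\le\sum_{j\le j_0}\lambda_j-c\,\|\mathbf v_\epsilon\|_2^2+o(1).$$
So convergence of the eigenvalues to the $\lambda_j$ forces $\mathbf v_\epsilon\to0$.

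*Lower bound in (b).* Let $f_\epsilon,g_\epsilon$ be as in Lemma 3 with $q=2$, and suppose $f_\epsilon\rightsquigarrow F$. It suffices to prove
$$\liminf\mathcal E_2(f_\epsilon,g_\epsilon)\ge Q(F),\tag{22}$$
since the proof of Theorem 4 then applies with (22) in place of (11). We test against a nearly divergence-free flow, in the spirit of the oscillating test functions of homogenization [18].

Fix a smooth $\psi$, and put $\tau=\mathbf v\cdot\nabla\psi\in L^\infty$ and
$$J(x,y)=\partial\psi(x,y)+\tau(x).$$
By (20), (S2) and (S4), $\iint wJ^2\to Q(\psi)$.

Let $m^+(x)=\int wJ\,dy$ and $m^-(y)=\int wJ\,dx$. The hypotheses give $\tau_\epsilon\to\tau$ and $(d^\pm-\rho^2)\tau\to0$ in $L^2$. Approximating $\tau$ by continuous functions gives $\iint h|\tau(x)-\tau(y)|^2\to0$. With (20), these facts show that $m^\pm\to0$ in $L^2$.

The integral of $wJ^4$ in either variable is uniformly bounded. Hölder's inequality therefore gives $|m^\pm|\le C(d^\pm)^{3/4}$, and so
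$$\int\frac{(m^\pm)^2}{d^\pm}\le C\int|m^\pm|^{2/3}\to0.\tag{23}$$

Fix $\Lambda\ge1$ and smooth the function from Lemma 3 by setting $u_\epsilon=e^{\Lambda^2\delta^2\Delta}\Theta_\epsilon$. By the spectral theorem and elliptic regularity, for small $\epsilon$,
$$\|u_\epsilon-\Theta_\epsilon\|_2\le C\Lambda\delta,\qquad\|u_\epsilon\|_{H^1}\le C,\qquad\|u_\epsilon\|_{H^2}\le\frac C{\Lambda\delta},$$
with $C$ independent of $\Lambda$. In particular $u_\epsilon\rightharpoonup F$ in $H^1$. Now
$$\iint wJ\,\frac{f_\epsilon(x)-g_\epsilon(y)}\delta=\int m^+\frac{f_\epsilon-u_\epsilon}\delta-\int m^-\frac{g_\epsilon-u_\epsilon}\delta+\iint wJ\,\partial u_\epsilon .$$
The first two terms on the right tend to zero, by (10), (23) and the Cauchy–Schwarz inequality. By (S3) and (S4), the third equals
$$\int\nabla\psi\cdot\nabla F\,\rho^2-\int\tau\,(\mathbf v_\epsilon\cdot\nabla u_\epsilon)\,\rho^2+O(1/\Lambda)+o(1).$$
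Here $\mathbf v_\epsilon$ converges strongly and $\nabla u_\epsilon$ converges weakly. Letting $\epsilon\to0$ and then $\Lambda\to\infty$, we find that the left side tends to $Q(\psi,F)$, the bilinear form associated with $Q$.

The inequality $t^2\ge2Jt-J^2$ now gives
$$\liminf\mathcal E_2(f_\epsilon,g_\epsilon)\ge2Q(\psi,F)-Q(\psi).$$
Letting $\psi\to F$ in $H^1$ proves (22).

The final bound in (b) follows from $\|\mathbf v\|^2\le2/\pi$. Sufficiency in (a) is the case $\mathbf v=0$. □
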